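# Reliable Search for a Change Point: When Can a Detectable Change Be Caught?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of observations undergoes infinitely many transient changes of known duration. An observer may let any number of them pass, but must eventually stop exactly at the onset of one. The probability of stopping anywhere else must be at most $\alpha$ for every configuration of the changes. This paper determines when this is possible for every $\alpha$ if the onsets form a renewal process with an arbitrary gap law. It is possible if and only if the data can be told apart from nominal data and an explicit spectral quantity exceeds one. The first condition implies the second unless that quantity equals one, and an example shows that this exception occurs. If the gaps have a finite moment of some positive order, one rule succeeds whenever success is possible, without knowing the gap law. For Gaussian data, the number of change-points it misses has finite moments of all orders, even in cases where the success probability of every Shewhart test vanishes with $\alpha$.

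## I. Introduction

An intermittent fault or a bursty transmitter gives a monitor many chances to react. When the reaction is useful only at the onset of an episode, it makes sense to let doubtful episodes pass and wait for a clear one. Waiting has a price, because every nominal sample is another chance for a false alarm.

Heydari and Tajer [1] introduced the problem of stopping exactly at one of several transient change-points. In their simulations, the Shewhart test misses more change-points as its decisions are made more cautious. This raises a question: *if the observer can afford to miss arbitrarily many change-points, can the decision be made arbitrarily reliable?* The difficulty arises when the mean gap between changes is infinite. The changes then have density zero, and almost all unusual samples may be noise.

A necessary condition is that an observer with the entire infinite record can tell that changes occurred. This looks much weaker than naming an onset as it happens. We show that for renewal change-points the two are equivalent, except on an explicit boundary where they can differ (Theorems 2 and 4). We also give a rule that does not need the gap law (Theorem 3). For example, let one-sample Gaussian mean shifts occur at the zeros of a hidden simple random walk. However small the shift, this rule stops on one with probability at least $1-\alpha$. An equally reliable Shewhart test does so with probability $O(\alpha^{2/3})$.

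Probability-maximizing detection goes back to Bojdecki [2], and Moustakides [3] proved minimax optimality of the Shewhart test for one change. The criteria in [1] add conditional detection probabilities over the change-points, under a run-length constraint. The recent extension [4] treats detection windows and a survival-weighted criterion. These criteria do not measure the overall probability that the alarm falls on a change-point, and their optimality results are not used here. Harris and Keane [5] and Levin, Pemantle and Peres [6] studied when a coin bias applied at hidden renewal times is detectable from the whole record. Our subject is the step from such detectability to stopping on a renewal in real time.

Two ideas are borrowed from directed polymers. The quadratic functional in Lemma 4 adapts the localization argument of Carmona and Hu [7]. The chaining of rare bursts in Lemma 6 follows Junk and Lacoin [8], whose hypothesis of strong disorder above the $L^2$ threshold is the analogue of our condition. They ask what happens when the strong-disorder and $L^2$ thresholds coincide. Theorem 4 concerns the renewal counterpart of that situation, not the polymer question itself.

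Section II states the problem. Section III gives the upper bounds, the rules and the characterization. Section IV evaluates the results for Gaussian data, and Section V concludes.

## II. Model and Formulation

### A. Data Model

Fix $T\in\mathbb N$. A *schedule* is a set $\gamma=\{\gamma_1<\gamma_2<\cdots\}\subset\mathbb N$, possibly finite or empty, with $\gamma_{i+1}-\gamma_i>T$. Put $e_i=\gamma_i+T-1$ and $\mathcal S=\bigcup_i\{\gamma_i,\dots,e_i\}$. Under $\mathbb P_\gamma$ the observations $X_t$ are independent, with law $F_1$ on $\mathcal S$ and $F_0$ elsewhere. The empty schedule gives $\mathbb P_\infty$, and $\mathcal F_t=\sigma(X_1,\dots,X_t)$.

The laws $F_0,F_1$ are known and mutually absolutely continuous, with expectations $E_0,E_1$. Write
$$\ell=\frac{dF_1}{dF_0},\qquad \ell_t=\ell(X_t),\qquad \chi^2=E_0(\ell-1)^2\in(0,\infty].$$
We assume that $\log\ell$ is essentially unbounded above and below, as it is for a Gaussian mean shift.

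Let $K$ be any probability law on $\{T+1,T+2,\dots\}$. A *renewal schedule* has independent gaps $G_i=\gamma_i-\gamma_{i-1}$ of law $K$, where $\gamma_0=1-T$ and $e_0=0$. Let $\mathbb P$ be the joint law of this schedule and the data, and let $\mathbb Q$ be the law of the data alone. The *cycles* $(X_{e_{i-1}+1},\dots,X_{e_i})$ are i.i.d. under $\mathbb P$. The density of $\mathbb Q$ with respect to $\mathbb P_\infty$ on $\mathcal F_t$ is
$$Z_t=E^K\prod_{j\in\mathcal S,\ j\le t}\ell_j ,$$
where $E^K$ averages over the schedule with the data held fixed.

Let $u_n=\mathbb P(n\in\{e_0,e_1,\dots\})$, which is zero for $n<0$. Define the $T\times T$ matrices $U_n(a,b)=u_{n+a-b}$ and
$$\rho=\text{spectral radius of }\sum_{n\ge1}U_n\otimes U_n ,$$
with $\rho=\infty$ if $\sum u_n^2=\infty$. For $T=1$, this is simply $\rho=\sum_{n\ge1}u_n^2$.

### B. Problem Formulation

A rule is a stopping time $\tau\in\mathbb N\cup\{\infty\}$, possibly using independent randomization. For $\alpha\in(0,1)$, it is *$\alpha$-reliable* if
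$$\mathbb P_\gamma(\tau<\infty,\ \tau\notin\gamma)\le\alpha\quad\text{for every schedule }\gamma. \tag{1}$$
This constraint covers false alarms before, between and inside the transients. It does not involve $K$, which enters only through the objective
$$V(\alpha)=\sup\{\mathbb P(\tau\in\gamma):\tau\text{ is }\alpha\text{-reliable}\}.$$

We call $K$ *detectable* if $\mathbb Q\perp\mathbb P_\infty$. We call it *catchable* if, for every $\alpha$, some $\alpha$-reliable rule is $\mathbb P$-a.s. finite. In that case $V(\alpha)\ge1-\alpha$, and since $V$ is nondecreasing, $V\equiv1$.

Below, $c$ and $C$ are positive constants that may change from line to line.

## III. Reliable Search Rules

Section III-A bounds the objective, and Section III-B introduces a gated Shewhart test. Section III-C shows that this test succeeds whenever the bounds allow. Section III-D removes the knowledge of $K$, and Section III-E treats the boundary case.

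### A. Upper Bounds on the Objective

**Lemma 1 (Zero–one law).** *Either $\mathbb Q\ll\mathbb P_\infty$, or $K$ is detectable and $Z_t\to\infty$ $\mathbb P$-a.s.*

*Proof.* Under $\mathbb Q$, $Z_t$ converges in $(0,\infty]$, and the singular part of $\mathbb Q$ is its restriction to $\{Z_t\to\infty\}$. Changing finitely many observations changes $Z_t$ by a factor bounded away from $0$ and $\infty$, uniformly in $t$. This event is therefore invariant under finite permutations of the cycles. By the Hewitt–Savage law, its probability is $0$ or $1$. ∎

Let $\rho_N$ be the spectral radius of the map $\Phi_N(H)=\sum_{n=1}^NU_nHU_n^\top$, whose matrix is $\sum_{n=1}^NU_n\otimes U_n$. Then $\rho_N\to\rho$. This follows from continuity if $\rho<\infty$, and from $\rho_N\ge\sum_{n=1}^Nu_n^2$ otherwise. Fix $g$ with $K(g)>0$.

**Lemma 2.** *Let $N\ge g+T$, with $N=\infty$ allowed if $\rho<\infty$. There is a positive semidefinite $H$, with nonnegative entries and positive diagonal, such that the seminorm $\|x\|^2=xHx^\top$ on row vectors satisfies*
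$$\sum_{n=1}^N\|xU_n\|^2=\rho_N\|x\|^2. \tag{2}$$

*Proof.* In finite dimension, a linear map preserving a closed, pointed, convex cone with nonempty interior has an eigenvector in the cone whose eigenvalue is the spectral radius [9]. Apply this to $\Phi_N$ on symmetric matrices, with the cone of entrywise nonnegative positive semidefinite matrices. The spectral radius on this subspace is still $\rho_N$, because the iterates of the all-ones matrix dominate entrywise, up to a constant, those of any matrix.

The eigenvector $H$ has some $H_{bb}>0$. For any $a$, the term $n=g+b-a$ gives $\rho_NH_{aa}\ge u_g^2H_{bb}>0$. ∎

In particular, $c|x|\le\|x\|\le C|x|$ for $x\ge0$, where $|x|$ is the sum of the entries.

Set $A_t=a$ if $t$ is the $a$-th sample of a transient, and $A_t=0$ otherwise, with $A_0=T$. For $n\ge0$ define the row vectors
$$p_{t,n}=\big(\mathbb P(A_{t+n}=a\mid\mathcal F_t)\big)_{a=1}^T .$$
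Put $\pi_t=|p_{t-1,1}|$ and $D_t=1+\pi_t(\ell_t-1)$. Given $A_t=a\ge1$, the event $\{A_{t+n}=b\}$ is independent of the past and has probability $U_n(a,b)$. Bayes' formula therefore gives
$$Z_t=Z_{t-1}D_t,\qquad D_t\,p_{t,n}=p_{t-1,n+1}+(\ell_t-1)\,p_{t-1,1}U_n. \tag{3}$$

A *window rule* of length $m$ stops at the first $t$ at which an event $\mathcal E_t$, determined by the last $m$ samples, occurs. Shewhart tests with arbitrary time-varying thresholds have $m=1$.

**Theorem 1 (Upper bounds).**

1. *If $K$ is not detectable, then $V(\alpha)\to0$ as $\alpha\to0$.*
2. *If $\chi^2\rho\le1$, then $V(\alpha)\le C\sqrt\alpha$, with $C=1$ when $T=1$.*
3. *For every $q>1$, an $\alpha$-reliable window rule of length $m$ satisfies*
$$\mathbb P(\tau\in\gamma)\le (E_0\ell^q)^{m/q}\Big(\sum_{n\ge1}u_n^q\Big)^{1/q}\Big(m\log\frac1{1-\alpha}\Big)^{1-1/q}. \tag{4}$$

*Proof.* Constraint (1) implies $\mathbb P_\infty(\tau<\infty)\le\alpha$. Part 1 follows from Lemma 1 and absolute continuity.

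For part 2, take $N=\infty$ in Lemma 2. Put $z_{t,n}=Z_tp_{t,n}$ and $Y_t=\sum_{n\ge1}\|z_{t,n}\|^2$. By (2) and (3), $Y_0=\rho H_{TT}$ and
$$\mathbb E_\infty[Y_t\mid\mathcal F_{t-1}]=Y_{t-1}-(1-\chi^2\rho)\|z_{t-1,1}\|^2 .$$
Thus $Y_t$ is a nonnegative supermartingale. Since $z_{t,n}\ge z_{t,0}U_n$ entrywise, (2) also gives $Y_t\ge\rho H_{11}z_{t,0}(1)^2$. By Cauchy–Schwarz and optional stopping,
$$\mathbb P(\tau\in\gamma)=\mathbb E_\infty[z_{\tau,0}(1);\tau<\infty]\le\sqrt{\alpha H_{TT}/H_{11}} .$$

For part 3, the events $\mathcal E_t$ with $t$ in one residue class modulo $m$ are independent under $\mathbb P_\infty$. Hence $\sum_t\mathbb P_\infty(\mathcal E_t)\le m\log\frac1{1-\alpha}$. For every schedule, Hölder's inequality gives
$$\mathbb P_\gamma(\mathcal E_t)\le(E_0\ell^q)^{m/q}\,\mathbb P_\infty(\mathcal E_t)^{1-1/q}.$$
Multiply by $\mathbb P(t\in\gamma)=u_{t+T-1}$, sum over $t$, and apply Hölder's inequality again. ∎

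### B. Gated Shewhart Test

The test uses the past to decide when to look, and two fresh samples to decide whether to stop. A *gate* is a sequence of $\mathcal F_{t-2}$-measurable weights $w_t\in[0,1]$, $t\ge2$. Put
$$h_k=\frac{2k(k+1)}\alpha,\qquad c_k=F_0(\ell\le1/h_k)\,F_1(\ell\ge h_k)>0 .$$

Time is divided into stages, starting at $t=2$. Stage $k$ ends as soon as the sum of its weights reaches $1/c_k$. A time $t$ in stage $k$ is a *trigger* if
$$\ell_{t-1}\le1/h_k,\qquad \ell_t\ge h_k,$$
and an independent coin of bias $w_t$ shows heads. The test stops at the first trigger, though stages and triggers remain defined afterwards.

Write $b_t=c_k$ during stage $k$. The sequence $b_t$ is nonincreasing, and $b_t$ is determined by $w_2,\dots,w_{t-1}$. Each stage contributes at most $2$ to $\sum b_tw_t$, and a completed stage contributes at least $1$. In particular,
$$\sum w_t=\infty\ \Longrightarrow\ \sum b_tw_t=\infty. \tag{5}$$

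**Lemma 3 (Feasibility).** *Every gated test is $\alpha$-reliable. Moreover, with $\Gamma_n=\sum_{t\in\gamma,\,2\le t\le n}b_tw_t$, every schedule and every $x>0$ satisfy*
$$\mathbb P_\gamma(\Gamma_n>x\text{ for some }n<\tau)\le e^{-x}. \tag{6}$$

*Proof.* The pair $(X_{t-1},X_t)$ is independent of $\mathcal F_{t-2}$, and has law $F_0\otimes F_1$ exactly when $t\in\gamma$. In that case the conditional probability of a trigger is $b_tw_t$. Otherwise it is at most $b_tw_t/h_k$ in stage $k$, because
$$F_0(\ell\ge h)\le F_1(\ell\ge h)/h,\qquad F_1(\ell\le1/h)\le F_0(\ell\le1/h)/h .$$
The expected number of triggers outside $\gamma$ is thus at most $\sum_k2/h_k=\alpha$.

Change-points are at least two steps apart, and $e^y(1-y)\le1$. Hence $e^{\Gamma_n}\mathbf 1\{\text{no trigger in }\gamma\cap[2,n]\}$ is a supermartingale along $n\in\gamma$. The maximal inequality gives (6). ∎

### C. Optimality of the Gated Test

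We need a gate that opens when a change-point is reasonably likely. Define
$$q_t=\mathbb P(t\in\gamma\mid\mathcal F_{t-2}),$$
$$W_t=Z_t\,p_{t,0}(T)=\sum_{0=t_0<\dots<t_j=t}\ \prod_{i=1}^jK(t_i-t_{i-1})\,\ell_{t_i-T+1}\cdots\ell_{t_i}. \tag{7}$$
The next lemma shows that when $\chi^2\rho>1$, unbounded evidence cannot accumulate unless individual change-points repeatedly become predictable.

**Lemma 4 (Predictability).** *If $K$ is detectable and $\chi^2\rho>1$, there is $\delta_0>0$ such that $q_t\ge\delta_0$ infinitely often $\mathbb P$-a.s., and $\mathbb P(\sup_iW_{e_i}=\infty)\ge\delta_0$.*

*Proof.* Choose a finite $N\ge g+T$ with $\chi^2\rho_N>1$, and use the corresponding seminorm. The process $J_t=\sum_{n=1}^N\|p_{t,n}\|^2$ is bounded. Write $p=p_{t-1,1}$. By (3),
$$p_{t,n}-p_{t-1,n+1}=\frac{\ell_t-1}{D_t}\,(pU_n-\pi_tp_{t-1,n+1}). \tag{8}$$
Under $\mathbb P$, the conditional law of $X_t$ has density $D_t$ with respect to $F_0$. For $0<\pi_t<1$, the factor $(\ell_t-1)/D_t$ therefore has conditional mean zero and variance $v(\pi_t)$, where
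$$v(\pi)=E_0\frac{(\ell-1)^2}{1+\pi(\ell-1)}<\infty .$$
Fatou's lemma gives $\liminf_{\pi\downarrow0}v(\pi)\ge\chi^2$. The variable $\xi_t=1/D_t-1$ has conditional mean zero and variance $\pi_t^2v(\pi_t)$.

For small $\varepsilon>0$, consider the $\mathcal F_{t-1}$-measurable event
$$B_t=\{|p_{t-1,n}|\le\varepsilon\text{ for }1\le n\le N+1\}.$$
On $B_t\cap\{\pi_t>0\}$, equations (8) and (2) and Minkowski's inequality give
$$\begin{aligned}\mathbb E[J_t-J_{t-1}\mid\mathcal F_{t-1}]&\ge-\|p\|^2+v(\pi_t)\sum_{n=1}^N\|pU_n-\pi_tp_{t-1,n+1}\|^2\\&\ge\|p\|^2\big[v(\pi_t)(\sqrt{\rho_N}-C\varepsilon)^2-1\big].\end{aligned}$$
Fix $\varepsilon$ so small that $\inf_{0<\pi\le\varepsilon}v(\pi)(\sqrt{\rho_N}-C\varepsilon)^2>1$. Then
$$\mathbb E[J_t-J_{t-1}\mid\mathcal F_{t-1}]\ge c\,\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\quad\text{on }B_t. \tag{9}$$
This also holds when $\pi_t=0$, since the drift is then nonnegative and $\xi_t=0$.

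Fix $m$, and let $\zeta$ be the first $t>m$ at which $B_t$ fails. As $J$ is bounded, (9) gives $\mathbb E\sum_{m<t<\zeta}\xi_t^2<\infty$. On $\{\zeta=\infty\}$, both $\sum\xi_t$ and $\sum\xi_t^2$ then converge a.s., so $1/Z_t=\prod_{j\le t}(1+\xi_j)$ has a positive limit. By Lemma 1, $\mathbb P(\zeta=\infty)=0$. Thus $B_t$ fails infinitely often a.s.

When $B_{t+1}$ fails, $p_{t,n}(a)>\varepsilon/T$ for some $n\ge1$ and some $a$. The time $t'=t+n-a+1+g\ge t+3$ then satisfies
$$\mathbb P(t'\in\gamma\mid\mathcal F_t)\ge2\delta_0,\qquad \delta_0:=\frac{\varepsilon K(g)}{2T}.$$
Both $q_{t'}$ and $p_{t'+T-1,0}(T)$ lie in $[0,1]$ and have this conditional mean. Each is therefore at least $\delta_0$ with conditional probability at least $\delta_0$. By Lévy's zero–one law, each of the events $\{q_t\ge\delta_0\}$ and $\{p_{t,0}(T)\ge\delta_0\}$ occurs infinitely often a.s.

Finally, fix $x>1$ and let $\nu$ be the first $t$ with $p_{t,0}(T)\ge\delta_0$ and $W_t>x$. It is finite because $Z_t\to\infty$, and $\mathbb P(A_\nu=T)\ge\delta_0$. Hence $\mathbb P(\sup_iW_{e_i}>x)\ge\delta_0$ for every $x$. ∎

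**Theorem 2 (Characterization).** *A gap law $K$ is catchable if and only if it is detectable and $\chi^2\rho>1$. In that case $V\equiv1$. Otherwise $V(\alpha)\to0$ as $\alpha\to0$.*

*Proof.* Theorem 1 gives necessity and the last assertion. For sufficiency, use the gate $w_t=\mathbf 1\{q_t\ge\delta_0\}$ and put $x_t=b_tw_t$. Lemma 4 and (5) give $\sum x_t=\infty$ a.s.

Choose a bounded $\phi$ with $E_0\phi=0$ and $E_1\phi=1$, and set $\phi_t=(1-\phi(X_{t-1}))\phi(X_t)$. Then
$$\mathbb E[\phi_t\mid\mathcal F_{t-2},\gamma]=\mathbf 1\{t\in\gamma\},\qquad \mathbb E[\phi_t\mid\mathcal F_{t-2}]=q_t .$$
Split each of the sums $\sum_{t\le n}x_t(\phi_t-\mathbf 1\{t\in\gamma\})$ and $\sum_{t\le n}x_t(\phi_t-q_t)$ by the parity of $t$. The four pieces are martingales in their respective filtrations, with predictable quadratic variation at most $C\sum_{t\le n}x_t$. By the martingale strong law, each is $o(\sum_{t\le n}x_t)$. Consequently
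$$\Gamma_n\ge(\delta_0-o(1))\sum_{t\le n}x_t\to\infty\quad\text{a.s.}$$
Now (6) forces $\tau<\infty$ a.s. ∎

### D. A Rule That Does Not Know the Gap Law

A *template* is a triple $(K',\kappa,M)$. Here $K'$ is a finitely supported gap law with rational masses, $\kappa\in(0,1)$ is rational, and $M\in\mathbb N$. Compute $Z_{t-j}$ and $W_{t-j}$ from $X_{j+1},\dots,X_t$, using $K'$ for $K$ and $\min(\ell,M)$ for $\ell$, and multiply them by $\kappa^{t-j}$. Call the results $Z'_{j,t}$ and $W'_{j,t}$. The template's gate comes from a discounted Shiryaev–Roberts statistic:
$$R_t=\sum_{j=1}^tj^{-2}Z'_{j,t},\qquad r_t=\frac{R_t}{1+R_t},\qquad w_t=r_{t-2}.$$
By construction $R_0=0$, and
$$0\le R_t-t^{-2}\le MR_{t-1},\qquad \mathbb E_\gamma[R_t-t^{-2}\mid\mathcal F_{t-1}]\le\kappa R_{t-1}\ \text{ if }t\notin\mathcal S. \tag{10}$$

Because of the discount, only true changes can keep this gate open. This holds however wrong the template is.

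**Lemma 5.** *For each template there is $C$ such that its gated test satisfies, for every schedule and every $x>0$,*
$$\mathbb P_\gamma\Big(\sum_{2\le t\le\tau}b_tw_t>C(1+x)\Big)\le2e^{-x}.$$

*Proof.* Put $y_t=(R_t-t^{-2}-R_{t-1})/(1+R_{t-1})$ and $a_t=b_{t+1}r_{t-1}=b_{t+1}w_{t+1}$. We have
$$\log(1+R_t)-\log(1+R_{t-1})\le y_t+t^{-2}.$$
Multiply by the nonincreasing weights $b_{t+1}\le1$ and sum by parts. This gives $\sum_{t\le n}b_{t+1}y_t\ge-2$.

By (10), $-r_{t-1}\le y_t\le(M-1)r_{t-1}$, and
$$\mathbb E_\gamma[b_{t+1}y_t\mid\mathcal F_{t-1}]\le-(1-\kappa)a_t+Ma_t\mathbf 1\{t\in\mathcal S\}.$$
Take $\lambda=(1-\kappa)/(2M^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
$$\exp\Big(\lambda\sum_{t\le n}\big[b_{t+1}y_t+\tfrac{1-\kappa}2a_t-Ma_t\mathbf 1\{t\in\mathcal S\}\big]\Big)$$
is a supermartingale. Outside an event of probability $e^{-x}$, therefore, all $n$ satisfy
$$\frac{1-\kappa}2\sum_{t\le n}a_t\le2+\frac x\lambda+M\sum_{t\le n,\ t\in\mathcal S}a_t. \tag{11}$$

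Next, (10) implies $r_t\le Mr_{t-1}+t^{-2}$. For $2\le\gamma_i\le t\le e_i$, iteration gives
$$a_t\le M^T\Big(b_{\gamma_i}w_{\gamma_i}+\sum_{j=\gamma_i-1}^{e_i-1}j^{-2}\Big).$$
A transient starting at time $1$ contributes at most $T$. The last sum in (11) is thus at most $TM^T(\Gamma_n+3)$. Apply (6) and let $n\uparrow\tau-1$. ∎

It remains to find a template whose gate opens often.

**Lemma 6 (Bursts).** *Suppose $\mathbb EG_1^\theta<\infty$ for some $\theta\in(0,1]$. Let $\beta\ge1$ and $B=(\beta+1)/\theta$. Suppose that for some $\delta\in(0,1)$ and $I\in\mathbb N$,*
$$\mathbb P\Big(\max_{1\le i\le I}W_{e_i}>\delta^{-4B}\Big)>\delta. \tag{12}$$
*Then some template satisfies $\mathbb P\big(\sum_{t\le e_n}r_t<n^{1/3}\big)=O(n^{-\beta})$.*

*Proof.* As $K'\to K$ pointwise, $\kappa\to1$ and $M\to\infty$, we have $W'_{0,t}\to W_t$ for each $t$. By Fatou's lemma, some template satisfies (12) with $W'_{0,e_i}$ in place of $W_{e_i}$. By (7),
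$$Z'_{j,t}\ge W'_{j,t}\ge W'_{j,m}W'_{m,t}\qquad(j<m<t).$$

Starting from $e_i$, wait for the first $i'\in(i,i+I]$ with $W'_{e_i,e_{i'}}>\delta^{-4B}$, and restart there. Repeat this
$$k=\Big\lceil\frac{\log n}{2\log(1/\delta)}\Big\rceil$$
times. The cycles are i.i.d., so all $k$ attempts succeed with probability at least $\delta^k\ge\delta/\sqrt n$. In that case $Z'_{e_i,t}\ge n^{2B}$ at some time $t$ within the next $kI$ cycles.

Split cycles $2,\dots,n$ into groups of $kI$. The number of successful groups is binomial with mean at least $c\sqrt n/\log n$. By Chernoff's bound, it exceeds $2n^{1/3}$ except with probability $O(n^{-\beta})$. Also,
$$\mathbb P(e_n>n^B)\le n^{1-B\theta}\,\mathbb EG_1^\theta=O(n^{-\beta}).$$
When $e_n\le n^B$, each successful group supplies a distinct $t\le e_n$ with $R_t\ge1$, that is, $r_t\ge1/2$. ∎

Enumerate the templates and run the $j$-th gated test at level $\alpha2^{-j}$. Let $\tau^*$ be the first alarm among them. This rule depends only on $F_0$, $F_1$, $T$ and $\alpha$.

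**Theorem 3 (Universal rule).** *The rule $\tau^*$ is $\alpha$-reliable. It is $\mathbb P$-a.s. finite for every catchable $K$ with a finite moment of some positive order. If in addition*
$$\log\big[F_0(\ell\le1/h)\,F_1(\ell\ge h)\big]=o(\sqrt h)\qquad(h\to\infty), \tag{13}$$
*then the number of missed change-points, $|\gamma\cap[1,\tau^*)|$, has finite moments of all orders.*

*Proof.* Reliability follows from Lemma 3 and a union bound. Fix $\beta\ge1$. By Theorem 2 and Lemma 4, (12) holds with $\delta=\delta_0/2$ and large $I$. Let $\tau\ge\tau^*$ be the test of the template given by Lemma 6.

Its gate has $\sum w_t=\infty$ a.s., so $\sum b_tw_t=\infty$ by (5). Lemma 5 gives $\sum_{t\le\tau}b_tw_t<\infty$ a.s. Hence $\tau<\infty$ a.s.

Under (13), $1/c_k=e^{o(k)}$. Take $x=\beta\log n$ in Lemma 5. Except with probability $2n^{-\beta}$, the test enters at most $C\log n$ stages before stopping, so
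$$\sum_{t\le\tau}w_t\le\sum_{k\le C\log n}2/c_k=n^{o(1)}.$$
If more than $n$ change-points are missed, then $\tau>e_n+2$, and the left side is at least $\sum_{t\le e_n}r_t$. By Lemma 6, more than $n$ change-points are therefore missed with probability $O(n^{-\beta})$. Since $\beta$ was arbitrary, all moments are finite. ∎

This argument also shows that, under the moment condition, (12) with $\beta=1$ is equivalent to catchability. For the finite model of [1], keep only the first $s$ change-points. Under the full hypotheses of Theorem 3, $\tau^*$ stops on one of them with probability at least $1-\alpha-O(s^{-\beta})$, for every $\beta$.

### E. Detectable but Not Catchable

If $\chi^2\rho<1$, then $K$ is not detectable. Indeed, the identity for $Y_t$ in the proof of Theorem 1 gives $\sum_t\mathbb E_\infty|z_{t-1,1}|^2<\infty$. Since $Z_t-Z_{t-1}=(\ell_t-1)|z_{t-1,1}|$, the martingale $Z_t$ is bounded in $L^2(\mathbb P_\infty)$. Detecting and catching can thus differ only when $\chi^2\rho=1$.

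**Theorem 4 (The exception occurs).** *Let $T=1$ and $E_0\ell^3<\infty$. There is a detectable gap law with $\chi^2\rho=1$, and hence with $V(\alpha)\le\sqrt\alpha$.*

*Proof.* We build $K$ by adding mass at ever larger scales. Suppose the current $K$ is finitely supported, with
$$m=1-\sum_nK(n)>0,\qquad \Delta=\chi^{-2}-\rho>0 .$$
Here $m$ is the probability that a change-point has no successor. Such a law generates a finite *cluster*, whose size, including its initial point, is geometric with mean $\sum_{n\ge0}u_n=1/m$.

Expanding $Z_d$ in the orthogonal products of the variables $\ell_t-1$ gives
$$\sigma^2:=\chi^2\,\mathbb E_\infty Z_d^2\ \uparrow\ \chi^2\sum_{j\ge0}(\chi^2\rho)^j=1/\Delta\qquad(d\to\infty).$$
Fix $d$ with $\sigma^2\ge1/(2\Delta)$, and put $\omega=m^2/(4\sigma^2)$. For a large integer $L>d$, let
$$K^+=K+m\,\frac{\omega L}{1+\omega L}\,\mathrm{Unif}\{L+1,\dots,2L\}.$$
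A $K^+$-schedule, with the origin included, consists of $1+\nu$ independent clusters separated by uniform gaps. Here $\nu$ is geometric with mean $\omega L$.

*The new law stays below the boundary.* Cluster endpoints are more than $L$ apart, so a new cluster starts at any given time with probability at most $1/L$. The nonnegative sequence $u^+-u$ is therefore bounded by $1/(mL)$, and its sum is $\omega L/m$. Hence, for large $L$,
$$\rho^+-\rho\le\frac{2+\omega L}{m^2L}\le\frac\Delta2+\frac2{m^2L}<\Delta .$$

*The new scale carries a fixed amount of evidence.* Put $n=\lceil3\omega L^2\rceil$ and
$$\psi_t=(\ell_t-1)\,Z_d(X_{t+1},\dots,X_{t+d}),\qquad S=\frac2{mL}\sum_{t=L+1}^n\psi_t ,$$
where $Z_d$ is computed with $K$. Under $\mathbb P_\infty$ the $\psi_t$ are centered and orthogonal, with variance $\sigma^2$. Thus $\mathbb E_\infty S=0$ and $\mathbb E_\infty S^2\le3$.

Under $K^+$, $\mathbb E[\psi_t\mid\gamma]$ vanishes off $\gamma$. On $\gamma$ it is nonnegative, bounded, and depends only on the cluster of $t$. Its sums over the clusters are i.i.d., with a law not depending on $L$, finite variance, and mean $\chi^2\mathbb E_\infty Z_d^2/m=\sigma^2/m$. A complete cluster therefore contributes $1/(2\omega L)$ to $\mathbb E[S\mid\gamma]$ on average. Counting all clusters and using $\mathbb E\nu^2\sim2(\omega L)^2$ gives
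$$\mathbb E\big(\mathbb E[S\mid\gamma]^2\big)\le\tfrac12+o(1)\qquad(L\to\infty).$$
With probability tending to $1/e$, there are at least $\lfloor\omega L\rfloor$ new clusters and the first $\lfloor\omega L\rfloor$ lie in $(L,n]$. The law of large numbers then gives $\mathbb ES\ge1/(2e)-o(1)$.

Given $\gamma$, the $\psi_t$ are $d$-dependent, and their second moments are bounded because $E_0\ell^3<\infty$. At most $C_d|\gamma|$ of their covariances differ from those under $\mathbb P_\infty$, and $\mathbb E|\gamma|=O(L)$. So $\mathbb E\operatorname{Var}(S\mid\gamma)\le3+O(1/L)$. For large $L$, we conclude that
$$\mathbb ES\ge1/6,\qquad \mathbb ES^2\le4. \tag{14}$$

*Iteration.* Start from $K=0$ and repeat the construction, obtaining statistics $S_1,S_2,\dots$. At each step take $\omega L\ge1$, with $L$ beyond every sample used so far. The missing mass at least halves each time, so the increasing limit is a probability law $K$. Monotone convergence gives $\chi^2\rho\le1$. Later steps do not change the law of $S_j$, so (14) holds under $K$ for every $j$.

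Under $\mathbb P_\infty$ the $S_j$ are independent, and their averages tend to zero in probability. Under $\mathbb Q$ the averages are bounded in $L^2$ with means at least $1/6$, so they do not. Hence $\mathbb Q\not\ll\mathbb P_\infty$, and $K$ is detectable by Lemma 1. This excludes $\chi^2\rho<1$. ∎

## IV. Gaussian Results

Let $F_0=\mathcal N(0,1)$ and $F_1=\mathcal N(\mu,1)$ with $\mu>0$. Then $\chi^2=e^{\mu^2}-1$. The logarithm in (13) is $O(\log^2h)$, so Theorem 3 applies in full.

**Corollary 1.** *Let $K$ have a finite moment of some positive order, so that its entropy $\mathsf h(K)$ is finite. There is $\mu_c$ such that $K$ is catchable exactly when $\mu>\mu_c$, and*
$$\sqrt{\log(1+1/\rho)}\le\mu_c\le\sqrt{2\,\mathsf h(K)/T}.$$
*Moreover, $\mu_c=0$ if and only if $\sum u_n^2=\infty$.*

*Proof.* Data with a smaller shift can be simulated by scaling and adding independent noise, so catchability is monotone in $\mu$. Write $X_t$ as standard noise plus $\mu\mathbf 1\{t\in\mathcal S\}$. By Fatou's lemma, the strict inequalities in (12) persist under small changes of $\mu$. The catchable shifts thus form an interval $(\mu_c,\infty)$.

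The lower bound follows from Theorem 2. For the upper bound, keep only the true schedule in (7). This gives
$$\liminf_i\ i^{-1}\log W_{e_i}\ge T\mu^2/2-\mathsf h(K)\quad\text{a.s.},$$
so (12) holds when the right side is positive.

If $\sum u_n^2=\infty$, it remains to prove detectability for every $\mu$. This is the Gaussian version of a result in [5]. Put $\Sigma_n=\sum_{t=1}^nu_t^2$ and consider $\Sigma_n^{-1}\sum_{t=1}^nu_tX_t$. Its noise part tends to zero in probability. Its signal part is at least $\mu\Sigma_n^{-1}\sum_{1\le e_i\le n}u_{e_i}$. This variable has mean $\mu$, and its second moment is at most
$$2\mu^2\Sigma_n^{-2}\sum_{1\le j\le t\le n}u_j^2\,u_t\,u_{t-j}=O(1)$$
by Cauchy–Schwarz. The statistic therefore tends to zero in probability under $\mathbb P_\infty$ but not under $\mathbb Q$, and Lemma 1 applies. ∎

For explicit values, take $T=1$ and the gap law with generating function $1-(1-z^2)^a$, where $0<a<1$. Then $u_{2n}=\binom{n+a-1}{n}\asymp n^{a-1}$. Every shift is catchable exactly when $a\ge1/2$. For $a=1/4$, Gauss's summation formula gives $\rho\approx0.1803$, so $\mu_c>1.37$.

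The case $a=1/2$ gives the zeros of simple random walk, for which $\sum_{n\ge1}u_n^3\approx0.3932$. Take $\mu=1$, as in the simulations of [1], and $\alpha=10^{-3}$. By (4) with $q=3$, every $\alpha$-reliable Shewhart test stops on a change-point with probability below $0.02$. The rule $\tau^*$ does so with probability at least $0.999$.

The renewal structure matters here. Suppose instead that each even $t$ is a change-point independently, with the same probability $u_t\le1/2$. The linear statistic above now tends to $\mu$ in probability, so the changes remain detectable. However, (1) gives $\sum_t\mathbb P(\tau=t\mid t\notin\gamma)\le2\alpha$, while independence and Hölder's inequality give
$$\mathbb P(\tau=t\mid t\in\gamma)\le(E_0\ell^3)^{1/3}\,\mathbb P(\tau=t\mid t\notin\gamma)^{2/3}.$$
Summing against $u_t$ shows that every $\alpha$-reliable rule then succeeds with probability $O(\alpha^{2/3})$, whatever the value of $\mu$.

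## V. Conclusion

For renewal change-points, an observer who may miss arbitrarily many changes faces a dichotomy. Either one can be caught with arbitrarily high reliability, or the chance of catching one vanishes with the permitted error. Catching is possible exactly when the changes are detectable and $\chi^2\rho>1$, and the second condition cannot be dropped. Under a fractional moment condition on the gaps, a single rule covers all catchable gap laws. We have not found a closed form for $\mu_c$ when it is positive, nor the smallest possible expected number of missed change-points as $\alpha\to0$.
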